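# BEAMAnP: **B**eam-**E**dge **A**ided **M**inimax Estimator for the Acoustic-n-Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The acoustic-n-point (AnP) problem asks for the pose of a 2D forward-looking sonar from the distances and azimuths of $n$ known landmarks. Estimators that reach its Cramér-Rao lower bound (CRLB) are regarded as statistically optimal. That bound, however, ignores the fact that every detected landmark lies inside the vertical aperture. We determine how much this fact is worth. When the landmarks fill the aperture according to an otherwise unknown law, we find the minimax error of every pose component, up to constants, for all apertures up to $\pm45^\circ$ and all bounded noise levels. For a sharp beam edge, five of the six degrees of freedom can be estimated at rate $1/n$ instead of $1/\sqrt n$. As the beam narrows, the optimal tilt and heave errors tend to zero, whereas the CRLB diverges. The rates are attained in linear time by a new estimator, BEAMAnP, which fits the beam with one linear program and is not told the aperture. Adding aperture constraints to maximum likelihood does not attain them. We also find the exact asymptotic efficiency bound when the landmark density decays more slowly than linearly at the beam edge, and show that faster decay restores the CRLB in the worst case.

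## I. Introduction

A 2D forward-looking sonar (FLS) reports the distance and azimuth of a target but not its elevation. Recovering the sonar pose from $n$ such measurements of known 3D points is the AnP problem [2], a basic step in underwater localization. Sheng et al. [1] solved it with BESTAnP, which obtains the translation from distances and the rotation from azimuths. After one Gauss-Newton (GN) iteration, BESTAnP asymptotically reaches the CRLB.

Their simulations contain a curious detail: the Combined+CIO method of [2] sometimes has an error *below* the CRLB. They attribute this to its constraint that all points lie within the vertical aperture. This raises a question that, to our knowledge, has not been studied: **if the CRLB is not the limit of accuracy for AnP, what is?**

The question matters most for roll, pitch and heave. A narrow beam makes the measurements insensitive to these three motions. The same narrow beam confines the detected landmarks to a thin wedge, whose position reveals exactly these motions. The main contributions are as follows:

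- **Minimax rates for all six degrees of freedom.** We prove matching upper and lower bounds, uniformly in the aperture and the two noise levels (Table I). They cover sharp and soft beam edges.
- **A linear-time optimal estimator.** BEAMAnP needs no initial pose and no knowledge of the aperture. For a sharp edge, it improves on the CRLB by a factor of order $\sqrt n$ in five degrees of freedom. We prove that aperture-constrained maximum likelihood (ML) misses this gain.
- **A threshold for the validity of the CRLB.** Let the landmark density decay like the $(\gamma-1)$-th power of the distance to the beam edge. For $\gamma<2$, the optimal asymptotic covariance has rank one, and we compute and attain it. For $\gamma>2$, the CRLB cannot be beaten uniformly.

The results are theoretical, and no experiments are reported.

## II. Related Works

### A. AnP for Sonar Pose Estimation

Wang et al. treated planar targets in [3] and general targets in [2], where a constrained iterative optimization (CIO) enforces the aperture. Su et al. [4] solve an orthographic approximation by semidefinite programming, with CIO as an optional refinement. Homogeneous quadratic costs in two orthonormal vectors, such as the azimuth cost of [1], now have an exact semidefinite formulation [5]. None of these works gives a statistical guarantee beyond the CRLB efficiency of [1]. Aperture limits have also served as geometric cues for elevation in sonar image registration [6].

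### B. Estimation from the Boundary of a Distribution

It is classical that a parameter which moves the support of a distribution can be estimated faster than $1/\sqrt n$. The rate $n^{-1/\gamma}$ and the threshold $\gamma=2$ come from this theory [7]. Linear programming estimators for boundary regression were studied by Smith [8] and Knight [9], efficiency in [10], [11], and adaptation to $\gamma$ in [12]. Our beam fit follows their idea.

In AnP, however, there is no given response variable or covariate, since both depend on the unknown pose. The boundary must also be combined with two kinds of measurements whose information degenerates as the beam narrows. We combine them by a clipping rule in the spirit of Lepskii [13]. Our azimuth step applies instrumental variables to the linear constraint used in [1], which is also Tsai's radial alignment constraint [14].

## III. Problem Formulation

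A superscript $*$ marks a true value. The columns of a rotation $R$ are $r_1,r_2,r_3$.

### A. Measurement Model

The sonar has pose $(R^*,t^*)$. A landmark with known world coordinates $p_i$ has sonar coordinates

$$
(x_i,y_i,z_i)^\top=R^{*\top}(p_i-t^*)=d_i^*(\cos\phi_i^*\cos\theta_i^*,\ \cos\phi_i^*\sin\theta_i^*,\ \sin\phi_i^*)^\top .
$$

As in [1], the measurements are

$$
d_i=d_i^*+\epsilon_{d_i},\qquad \tan\theta_i=\tan\theta_i^*+\epsilon_{\theta_i}. \tag{1}
$$

The noises $\epsilon_{d_i}\sim N(0,\sigma_d^2)$ and $\epsilon_{\theta_i}\sim N(0,\sigma_\theta^2)$ are independent of each other and of the landmarks. The levels $\sigma_d,\sigma_\theta\in(0,1]$ are known.

### B. Visibility Model

Detected landmarks satisfy $|\phi_i^*|\le\phi_{\max}$. Put $\alpha=\tan\phi_{\max}\in(0,1]$. We describe a landmark by its ideal image point and its normalized elevation:

$$
q_i=d_i^*(\cos\theta_i^*,\sin\theta_i^*),\qquad \zeta_i=\tan\phi_i^*/\alpha\in[-1,1].
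$$

As in the simulations of [1], landmarks are generated in the sonar frame and then expressed in the world frame. The pairs $(q_i,\zeta_i)$ are i.i.d. with an unknown law $\nu$.

Fix a compact set $\Omega$ in the open forward half-plane, a closed disc $W$ in its interior, and numbers $m\in(0,1)$ and $\gamma\ge1$.

**Definition 1 (Filled aperture).** A law $\nu$ on $\Omega\times[-1,1]$ belongs to $\mathcal N_\gamma$ if

1. the law of $q$ dominates $m$ times the uniform law on $W$, and
2. the conditional law of $\zeta$ given $q$ dominates $m\frac\gamma2(1-|\zeta|)^{\gamma-1}d\zeta$.

The case $\gamma=1$ is a sharp edge. For suitable $\Omega,W,m$, it includes the uniform law on a field of view with positive minimum range. Larger $\gamma$ lets detections fade toward the edge. No symmetry or smoothness of $\nu$ is assumed.

### C. Problem Formulation

An estimator computes $(\hat R,\hat t)$ from $(p_i,d_i,\tan\theta_i)_{i\le n}$. We split its error into four parts:

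$$
E_{\rm tilt}=\|\hat r_3-r_3^*\|,\quad E_{\rm heave}=|r_3^{*\top}(\hat t-t^*)|,\quad E_{\rm plane}=\|(I-r_3^*r_3^{*\top})(\hat t-t^*)\|,
$$

and $E_{\rm yaw}$, the angle between $r_1^*$ and the projection of $\hat r_1$ onto $r_3^{*\perp}$. The last is set to $\pi$ if the projection vanishes.

In the local coordinates $\xi=(\mathrm{Log}(R^{*\top}R),\,R^{*\top}(t-t^*))\in\mathbb R^6$, the CRLB is $J^{-1}/n$, where

$$
J=\mathbb E\left[\sigma_d^{-2}\,\nabla d^*\,\nabla d^{*\top}+\sigma_\theta^{-2}\,\nabla\tan\theta^*\,\nabla\tan\theta^{*\top}\right].
$$

The gradients are taken in $\xi$ with the world point fixed. Define

$$
e_d=\sigma_d/\sqrt n,\qquad e_\theta=\sigma_\theta/\sqrt n,\qquad e_a=n^{-1/\gamma}.
$$

Rotations leave $d^*$ unchanged, and heave leaves $\theta^*$ unchanged. Tilt changes $\tan\theta^*$ at rate $O(\alpha)$, and heave changes $d^*$ at rate $O(\alpha)$. All other derivatives are bounded. Since $(J^{-1})_{kk}\ge1/J_{kk}$, this gives the middle column of Table I. Our goal is to prove the last column.

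**TABLE I.** Orders of magnitude of the pose errors.

| Component $j$ | CRLB standard deviation, at least | Minimax rate $\rho_j$ |
|---|---|---|
| tilt (roll, pitch) | $e_\theta/\alpha$ | $\min(\alpha e_a,\ e_\theta/\alpha)$ |
| heave | $e_d/\alpha$ | $\min(\alpha e_a,\ e_d/\alpha)$ |
| plane (surge, sway) | $\min(e_d,e_\theta)$ | $\min(e_a,\ e_d,\ e_\theta)$ |
| yaw | $e_\theta$ | $e_\theta$ |

The table does not contradict the Cramér-Rao inequality. The matrix $J$ treats the landmarks as carrying no information about the pose.

## IV. BEAMAnP Algorithm

We compute one estimate from the distances, one from the azimuths and one from the shape of the landmark cloud, and then fuse them. The analysis uses the *stretched coordinates*

$$
s=(x,y,w),\qquad w=z/\alpha .
$$

In these coordinates the beam is $\{F^*\le0\}$ with $F^*=w^2-x^2-y^2$, whatever the aperture. For a polynomial $G$, we write $|G|$ for the Euclidean norm of its coefficients in $s$, and $O(\cdot)$ applied to a polynomial refers to this norm.

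The algorithm has one tuning parameter $K$. Fix a failure probability $\delta\in(0,1)$ and suppose that

$$
K_0\le K\le c_0/(e_a+n^{-1/2}). \tag{2}
$$

Here $K_0\ge1$ is sufficiently large and $c_0>0$ sufficiently small. These two constants, and those hidden in $O(\cdot)$, depend only on $\delta,\Omega,W,m,\gamma$. Lemmas 1 and 2 hold on a common event of probability at least $1-\delta$, constructed in Appendix A.

### A. Estimators from Distances and Azimuths

The distance step is that of [1]:

$$
(t^D,\hat u)=\arg\min_{t,u}\sum_i\left(d_i^2-\sigma_d^2-\|p_i\|^2+2p_i^\top t-u\right)^2. \tag{3}
$$

The fitted distances are $\hat d_i=(\|p_i\|^2-2p_i^\top t^D+\hat u)^{1/2}$.

For the azimuths, we seek affine functions $L_1,L_2$ of $p$ that are proportional to the sonar coordinates $x,y$. Identify a function with its vector of values at the landmarks, and let $\|\cdot\|_n$ be the root mean square norm. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most two. We solve the $8\times8$ eigenvalue problem

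$$
\min_{L_1,L_2}\ \|\Pi(\tan\theta\cdot L_1-L_2)\|_n\quad\text{subject to}\quad\|L_1\|_n^2+\|L_2\|_n^2=1, \tag{4}
$$

choosing the sign so that $\sum_iL_1(p_i)>0$. The projection averages out the noise before it is squared, so no bias correction is needed. Let $b$ be the unit vector along $\nabla L_1\times\nabla L_2$.

**Lemma 1.**
(a) *The estimate $t^D$ has in-plane error $O(e_d)$ and heave error $O(e_d/\alpha)$. Moreover, $\hat d_i=d_i^*+O(e_d)$ for all $i$.*
(b) *For some $\kappa>0$, we have $(L_1,L_2)=\kappa[(x,y)+O(e_\theta)]$. In the sonar frame, $b$ is a positive multiple of $(O(e_\theta/\alpha),O(e_\theta/\alpha),1)$.*

The proof is given in Appendix A.

### B. Estimator from the Beam Edge

The boundary of the beam is a circular cone with apex $t^*$ and axis $r_3^*$. We estimate it by the tightest quadric that contains the landmarks.

To measure tightness, we slide each landmark toward the sonar until it lies approximately on the chord joining the two ends of its elevation arc. Set

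$$
k_i=\frac{\|(L_1(p_i),L_2(p_i))\|}{\hat d_i},\quad
\lambda_i=\min\Big\{1,\ \frac{\min_jk_j}{k_i}+K(e_d+e_\theta)\Big\},\quad
p_i'=t^D+\lambda_i(p_i-t^D). \tag{5}
$$

Here $k_i$ estimates $\kappa\cos\phi_i^*$. Over quadratic polynomials $F(p)=p^\top Mp+2v^\top p+f$ with $M$ symmetric, we then solve

$$
\max_F\ \sum_iF(p_i')\quad\text{subject to}\quad b^\top Mb=1,\qquad F(p_i)\le0\quad(i=1,\dots,n). \tag{6}
$$

This is a linear program in nine free variables. Let $\Lambda_1\ge\Lambda_2\ge\Lambda_3$ be the eigenvalues of the optimal $M$. Let $a$ be a unit eigenvector for $\Lambda_1$ with $a^\top b>0$, and put

$$
t^A=-M^{-1}v,\qquad \hat\alpha=\sqrt{-(\Lambda_2+\Lambda_3)/(2\Lambda_1)}. \tag{7}
$$

**Lemma 2.** *Problem (6) has a solution, and every solution is a positive multiple of $F^*+O(e_a)$. Consequently, $t^A$ has in-plane error $O(e_a)$ and heave error $O(\alpha e_a)$, and*

$$
\|a-r_3^*\|=O(\alpha e_a),\qquad \hat\alpha=\alpha(1+O(e_a)).
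$$

The proof is given in Appendix B. For a very narrow beam, $b$ can be far from $r_3^*$ and $t^D$ far from $t^*$. The lemma still holds, because (6) only needs $b$ to be nearly vertical after stretching.

### C. Fusion and Gauss-Newton Refinement

Let $\mathrm{clip}(u;v,r)$ be the point nearest to $u$ in the ball of radius $r$ around $v$. If this ball contains $u^*$, then

$$
\|\mathrm{clip}(u;v,r)-u^*\|\le\min(\|u-u^*\|,\,2r). \tag{8}
$$

Thus clipping selects the better of two estimates without knowing the accuracy of the first.

Let $\hat r_3$ be the unit vector along $\mathrm{clip}(a;b,Ke_\theta/\hat\alpha)$, and let $P=I-\hat r_3\hat r_3^\top$. Let $t^\theta$ be the point where the line $L_1=L_2=0$ meets the plane $\hat r_3^\top(p-t^A)=0$. Define $\hat t$ by

$$
\begin{aligned}
P\hat t&=\mathrm{clip}\big(\mathrm{clip}(Pt^A;Pt^D,Ke_d);\,Pt^\theta,Ke_\theta\big),\\
\hat r_3^\top\hat t&=\mathrm{clip}\big(\hat r_3^\top t^A;\,\hat r_3^\top t^D,Ke_d/\hat\alpha\big).
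\end{aligned}\tag{9}
$$

It remains to estimate yaw. Let $\bar R$ be the rotation with third column $\hat r_3$ and first column along $P\nabla L_1$. Let $\bar\theta_i$ be the azimuths predicted by $(\bar R,\hat t)$, and let $Z(\psi)$ denote rotation by $\psi$ about the third coordinate axis. One scalar GN iteration gives

$$
\hat\psi=-\frac{\sum_i\sec^2\bar\theta_i\,(\tan\theta_i-\tan\bar\theta_i)}{\sum_i\sec^4\bar\theta_i},\qquad \hat R=\bar RZ(\hat\psi). \tag{10}
$$

**Algorithm 1: BEAMAnP**

*Input:* $(p_i,d_i,\tan\theta_i)_{i\le n}$, $\sigma_d$, $\sigma_\theta$, $K$. *Output:* $(\hat R,\hat t)$.

1. Solve the least-squares problem (3) and the eigenvalue problem (4).
2. Form the points (5) and solve the linear program (6).
3. Read off the axis $a$, the apex $t^A$ and the aperture $\hat\alpha$.
4. Compute $\hat r_3$ by clipping, and $\hat t$ by (9).
5. Compute $\hat R$ by (10).

If a step is undefined, an arbitrary pose is returned. Linear programs of fixed dimension are solvable in linear time [15], so the algorithm takes $O(n)$ arithmetic operations and a bounded number of fixed-size eigendecompositions.

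**Theorem 1.** *For every $\delta\in(0,1)$ and $K\ge K_0$, there are $C$ and $n_0$ with the following property. For all $n\ge n_0$, all $\alpha,\sigma_d,\sigma_\theta\in(0,1]$, every pose and every $\nu\in\mathcal N_\gamma$, BEAMAnP satisfies*

$$
\mathbb P\big(E_j\le C\rho_j\text{ for all four components }j\big)\ge1-\delta .
$$

The proof is given in Appendix C.

## V. Statistical Optimality

### A. Minimax Lower Bound

**Theorem 2.** *There are $c>0$ and $n_0$, depending only on $\Omega,W,m,\gamma$, with the following property. For all $n\ge n_0$, all $\alpha,\sigma_d,\sigma_\theta\in(0,1]$ and each component $j$, every estimator satisfies*

$$
\sup_{R^*,\,t^*,\,\nu\in\mathcal N_\gamma}\mathbb P(E_j\ge c\rho_j)\ge\tfrac14 .
$$

*This holds even if the estimator knows $\alpha$ and $\gamma$.*

The proof is given in Appendix D. Theorems 1 and 2 establish Table I, which has the following consequences.

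*1) Influence of the aperture.* The tilt rate never exceeds $\sqrt{e_ae_\theta}$, and the heave rate never exceeds $\sqrt{e_ae_d}$. Both tend to zero as $\alpha\to0$, for every $\gamma$, while the CRLB diverges. For a sharp edge and $n\sigma_\theta^2\le1$, the hardest aperture for tilt is $\alpha\asymp(n\sigma_\theta^2)^{1/4}$. The error there is of order $\sigma_\theta^{1/2}n^{-3/4}$.

*2) Influence of the point number.* For a sharp edge, the beam overtakes the azimuths as a source of tilt information at $n\asymp\alpha^4/\sigma_\theta^2$. This ratio is about $10^3$ for the simulated sonar of [1] ($\phi_{\max}=10^\circ$, $\sigma_\theta=10^{-3}$). It is about $11$ for their real sonar ($\phi_{\max}=6^\circ$, $\sigma_\theta=0.0033$). These figures omit constants and locate the transition only roughly.

### B. Exact Asymptotic Bounds

Now fix $\alpha,\sigma_d,\sigma_\theta$ and let $n\to\infty$.

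**Definition 2 (Local bound).** A covariance $\Sigma$ is a local bound at $\nu$ if every sequence of estimators satisfies

$$
\liminf_{n\to\infty}\ \sup\ \mathbb E\,\ell\big(\sqrt n(\hat\xi-\xi)\big)\ge\mathbb E\,\ell\big(N(0,\Sigma)\big)
$$

for every bounded, continuous, even and quasiconvex loss $\ell\ge0$. The supremum is over any fixed neighborhood of the pose, and over the laws of $\mathcal N_\gamma$ in any fixed total variation neighborhood of $\nu$.

**Theorem 3.**
(a) *Let $\gamma<2$, $\nu\in\mathcal N_\gamma$ and $K=\log n$. The tilt and translation errors of BEAMAnP are $O_p(n^{-1/\gamma})$, and*

$$
\sqrt n\,\hat\xi\ \xrightarrow{d}\ N(0,\Sigma_0),\qquad \Sigma_0=\mathrm{diag}\Big(0,\,0,\,\frac{\sigma_\theta^2}{\mathbb E\sec^4\theta^*},\,0,\,0,\,0\Big).
$$

*The nonzero entry is strictly smaller than $(J^{-1})_{33}$. If $\nu$ has a density and remains in $\mathcal N_\gamma$ under small rotations of $q$, then $\Sigma_0$ is a local bound at $\nu$.*

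(b) *Let $\gamma>2$. There is a law in $\mathcal N_\gamma$ at which $J^{-1}$ is a local bound.*

The proof is given in Appendix E. For $\gamma<2$, all six coordinates beat the CRLB, and the optimal covariance does not involve the distance noise at all. At $\gamma=2$ the rates of Table I hold, but we do not determine the constants.

### C. Comparison with Constrained Optimization

One might expect the same gain from adding the constraints $|\phi_i|\le\phi_{\max}$ to an ordinary cost, as CIO does. This fails because a sonar that moves backward still sees every landmark.

**Proposition 1.** *Let $\tilde\xi$ be an estimator such that $\sqrt n\,\tilde\xi$ converges to a Gaussian law with nonsingular covariance. With probability bounded away from zero for large $n$, it satisfies all aperture constraints while each of its six coordinates exceeds $n^{-1/2}$ in absolute value.*

The proof is given in Appendix E. Suppose that $\tilde\xi$ minimizes some cost, as the ML estimate does. On the event in the proposition, adding the constraints leaves it unchanged, even if the true aperture is used. The constrained estimator is therefore not $o_p(n^{-1/2})$ in any coordinate. The faster rate comes from making the beam tight, as (6) does.

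## VI. Conclusion and Future Work

We determined the accuracy limit of AnP when the detected landmarks fill the vertical aperture, and gave a linear-time estimator that attains it. For a sharp edge, the beam asymptotically determines five degrees of freedom better than the measurements do, and only yaw remains at rate $1/\sqrt n$.

The analysis assumes exact landmark coordinates and correct correspondences, as the theory in [1] does. It also assumes a landmark cloud with volume, so it does not cover a flat seabed or a small target in the middle of the beam. Extending it to landmarks on a surface, and to maps with triangulation errors, would be the next step toward sonar odometry.

## Appendix A: The Common Event and Proof of Lemma 1

Write $\mathbb E_n$ for the average over $i$. The stretched coordinates of landmark $i$ are $s_i=(1+\alpha^2\zeta_i^2)^{-1/2}(q_i,\|q_i\|\zeta_i)$. Define the two ends of the arc over $q$, and the chord point of landmark $i$, by

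$$
s^\pm(q)=\cos\phi_{\max}\,(q,\pm\|q\|),\qquad s_i^\circ=\cos\phi_{\max}\,(q_i,\|q_i\|\zeta_i).
$$

Then $F^*(s^\pm(q))=0$, and $s_i^\circ$ lies on the vertical segment joining $s^-(q_i)$ to $s^+(q_i)$. All these points lie in a fixed compact subset of $\{x>0\}$.

Partition $\Omega$ into $N$ cells of diameter at most $h$. The constant $h<1/2$ is chosen in Appendix B and depends only on the class. Call a cell *heavy* if its probability is at least $h/N$. Put $\eta_i=d_i^2-d_i^{*2}-\sigma_d^2$. We use three events.

**(E1)** Every polynomial $G$ of degree at most two satisfies $\mathbb E_nG(s_i)^2\ge c_1|G|^2$ and $\mathbb E_nG(s_i^\circ)^2\ge c_1|G|^2$, where $c_1>0$ depends only on the class.

**(E2)** Each heavy cell contains a landmark with $1-\zeta_i=O(e_a)$ and one with $1+\zeta_i=O(e_a)$. The other cells together contain at most $2hn$ landmarks.

**(E3)** For each monomial $f$ of degree at most three, $\mathbb E_n\eta_if(s_i)=O(e_d)$ and $\mathbb E_n\epsilon_{\theta_i}f(s_i)=O(e_\theta)$. The second bound also holds with $f(s_i)$ replaced by $\sec^2\theta_i^*$ or $(\sec^2)'(\theta_i^*)$. Finally, $\mathbb E_n|\epsilon_{\theta_i}|=O(1)$.

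Each event has probability at least $1-\delta/3$ for suitable constants and large $n$, which (2) ensures.

For (E1), note that $\nu$ dominates $m^2$ times a fixed probability law with full support in $W\times[-1,1]$. Under that law, both second moments are positive and continuous on the compact set $\{|G|=1,\ 0\le\alpha\le1\}$. Chebyshev's inequality for the entries of the two $10\times10$ moment matrices transfers the lower bound to the sample.

For (E2), a landmark falls in a given heavy cell with $1-\zeta\le Ce_a$ with probability at least $hmC^\gamma/(2Nn)$. The same holds for the lower edge. The first assertion therefore fails with probability at most $2N\exp(-hmC^\gamma/(2N))$. The other cells have total probability at most $h$, so Chebyshev's inequality gives the second assertion.

For (E3), $\eta_i$ has conditional mean zero and variance $4d_i^{*2}\sigma_d^2+2\sigma_d^4=O(\sigma_d^2)$. Apply the inequalities of Chebyshev and Markov.

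We work on these events through Appendix C. By (E1), $\|G\|_n$ and $|G|$ are equivalent norms on polynomials of degree at most two.

*Proof of (a).* The response in (3) equals $-2p_i^\top t^*+\|t^*\|^2+\eta_i$. The error of the fitted affine function is thus the projection of $\eta$ onto affine functions. By (E1) and (E3), its coefficients are $O(e_d)$. If $t^D-t^*$ has sonar coordinates $(u_1,u_2,u_3)$, the coefficients of $x,y,w$ are $-2(u_1,u_2,\alpha u_3)$. This gives the bounds on $t^D$. It also gives $\hat d_i^2=d_i^{*2}+O(e_d)$, and $d_i^*$ is bounded below.

*Proof of (b).* For $L=(L_1,L_2)$, let $\mathcal AL=\Pi(\tan\theta\cdot L_1-L_2)$, and let $\mathcal A^*$ be its noise-free version. By (E1) and (E3), $\|\mathcal A-\mathcal A^*\|=O(e_\theta)$.

Put $Q=yL_1-xL_2$. Then $\mathcal A^*L=\Pi(Q/x)$ and $\Pi Q=Q$, so

$$
\|\mathcal A^*L\|_n\|Q\|_n\ \ge\ \mathbb E_n\big[Q(s_i)^2/x_i\big]\ \ge\ \|Q\|_n^2/\max_ix_i .
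$$

The fixed linear map $L\mapsto Q$ has kernel $\mathbb R(x,y)$. Hence $\mathrm{dist}(L,\mathbb R(x,y))=O(\|\mathcal A^*L\|_n)$.

Comparing the minimizer of (4) with the normalized pair $(x,y)$ gives $\|\mathcal A^*L\|_n\le2\|\mathcal A-\mathcal A^*\|$. Therefore $L=\kappa(x,y)+O(e_\theta)$. The normalization bounds $|\kappa|$ away from zero, and the sign rule makes $\kappa$ positive.

In the sonar frame, $\nabla L_1/\kappa$ and $\nabla L_2/\kappa$ differ from the first two basis vectors by $(O(e_\theta),O(e_\theta),O(e_\theta/\alpha))$. Their cross product has the stated form. ∎

## Appendix B: Proof of Lemma 2

Let $\omega=e_a+K(e_d+e_\theta)$, which is small by (2).

*Step 1: the points $p_i'$.* Lemma 1 gives $k_i=\kappa(\cos\phi_i^*+O(e_d+e_\theta))$. By (E2),

$$
\cos\phi_{\max}\le\min_j\cos\phi_j^*\le\cos\phi_{\max}+O(e_a).
$$

Put $\lambda_i^*=\cos\phi_{\max}/\cos\phi_i^*$. For $K\ge K_0$, it follows that

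$$
1-\alpha^2\le\lambda_i^*\le\lambda_i\le\min\{1,\lambda_i^*+O(\omega)\}.
$$

The stretched coordinates of $t^D$ are $O(e_d/\alpha^2)$, and $\lambda_i^*s_i=s_i^\circ$. Therefore

$$
s(p_i')=\lambda_is_i+(1-\lambda_i)s(t^D)=s_i^\circ+O(\omega). \tag{11}
$$

*Step 2: the normalization.* After stretching, $b$ is parallel to $\tilde b=(O(e_\theta),O(e_\theta),1)$. The quadratic form $F^*$ is positive at $\tilde b$. After multiplying all feasible polynomials by one positive constant, the equality constraint says that the quadratic parts of $F$ and $F^*$ agree at $\tilde b$. In particular, $F^*$ is feasible.

Let $F$ be feasible with objective at least that of $F^*$. Put $G=F-F^*$ and $g=|G|$. The quadratic part of $G$ vanishes at $\tilde b$, so the coefficient of $w^2$ in $G$ is $O(e_\theta g)$.

*Step 3: $G$ is almost nonpositive on the chords.* Choose $C_0$, depending only on $\Omega$, so that $|G(s_i^\circ)|\le C_0g$ and the maps $q\mapsto G(s^\pm(q))$ are $C_0g$-Lipschitz on $\Omega$.

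In a heavy cell, take a landmark $j$ with $\|s_j-s^+(q_j)\|=O(e_a)$. Since $F(s_j)\le0$ and $F^*$ vanishes on the beam edge,

$$
G(s^+(q_j))=F(s^+(q_j))\le O\big(e_a(1+g)\big).
$$

The same argument applies to the lower edge. Throughout the cell, therefore,

$$
G(s^\pm(q))\le C_0hg+O\big(e_a(1+g)\big).
$$

On a vertical chord, $G$ differs from the linear interpolation of its end values by $O(e_\theta g)$, by Step 2. For the at most $2hn$ landmarks outside heavy cells, we use the bound $C_0g$. With $G_+=\max(G,0)$, this yields

$$
\mathbb E_nG_+(s_i^\circ)\le3C_0hg+O(e_a+\omega g).
$$

*Step 4: $G$ is small.* By (E1), $\mathbb E_n|G(s_i^\circ)|\ge c_2g$ with $c_2=c_1/C_0$. The comparison of objectives and (11) give

$$
\begin{aligned}
0\le\mathbb E_nG(s(p_i'))&\le2\,\mathbb E_nG_+(s_i^\circ)-\mathbb E_n|G(s_i^\circ)|+O(\omega g)\\
&\le\big(6C_0h-c_2+O(\omega)\big)g+O(e_a).
\end{aligned}
$$

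Neither $C_0$ nor $c_2$ depends on $h$. Choose $h\le c_2/(12C_0)$, and then choose $c_0$ in (2) so that the $O(\omega)$ term is at most $c_2/4$. We obtain $g=O(e_a)$. The feasible polynomials that are at least as good as $F^*$ thus form a nonempty compact set, so the maximum is attained.

*Step 5: the pose.* The critical point of $F^*+O(e_a)$ has stretched coordinates $O(e_a)$. This gives the bounds on $t^A$. In the sonar frame, a positive multiple of $M$ equals

$$
\begin{bmatrix}A&u\\u^\top&\beta\end{bmatrix},\qquad A=-\alpha^2(I_2+O(e_a)),\quad u=O(\alpha e_a),\quad\beta=1+O(e_a).
$$

With this scaling, $\Lambda_1\ge\beta\ge1/2$ and $A\preceq0$. Write $a=(a_\parallel,a_3)$. The equation $(\Lambda_1I-A)a_\parallel=ua_3$ gives $a_\parallel=O(\alpha e_a)$.

By Lemma 1(b), $a^\top b$ is a positive multiple of $a_3+O(e_ae_\theta)$, so the sign rule selects $a_3>0$. Finally, $\Lambda_1=\beta+u^\top a_\parallel/a_3=\beta+O(\alpha^2e_a^2)$. Taking the trace gives $\Lambda_2+\Lambda_3=-2\alpha^2(1+O(e_a))$, which proves the claim on $\hat\alpha$. ∎

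## Appendix C: Proof of Theorem 1

*Tilt.* Lemma 1(b) gives $\|b-r_3^*\|=O(e_\theta/\alpha)$, so the clipping ball contains $r_3^*$ when $K\ge K_0$. Normalization at most doubles the distance to a unit vector. By (8) and Lemma 2, $\tau=E_{\rm tilt}$ satisfies

$$
\tau=O(\alpha e_a),\qquad \tau=O(Ke_\theta/\alpha),\qquad \tau^2=O(Ke_ae_\theta)=O(e_\theta). \tag{12}
$$

*Translation.* A vector $u$ with components $(u_\parallel,u_3)$ in the true sonar frame satisfies

$$
\|Pu\|\le\|u_\parallel\|+\tau|u_3|,\qquad|\hat r_3^\top u|\le|u_3|+\tau\|u_\parallel\|. \tag{13}
$$

The same inequalities hold with the true and estimated axes interchanged. The two lemmas and (12) give

$$
\begin{aligned}
P(t^A-t^*)&=O(e_a),&\hat r_3^\top(t^A-t^*)&=O(\alpha e_a),\\
P(t^D-t^*)&=O(e_d),&\hat r_3^\top(t^D-t^*)&=O(e_d/\alpha).
\end{aligned}
$$

In stretched coordinates, the line $L_1=L_2=0$ consists of the points $(O(e_\theta),O(e_\theta),0)+w\tilde b$. The plane defining $t^\theta$ expresses $w$ as an affine function of $(x,y)$ with coefficients $O(e_a)$. They meet in a single point, which has $x,y=O(e_\theta)$ and $w=O(e_a)$. By (13), (12) and (2),

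$$
P(t^\theta-t^*)=O(e_\theta+\tau\alpha e_a)=O(e_\theta).
$$

None of these constants depends on $K$. For $K\ge K_0$, every ball in (9) therefore contains the corresponding projection of $t^*$. By (8),

$$
P(\hat t-t^*)=O\big(\min(e_a,Ke_d,Ke_\theta)\big),\qquad \hat r_3^\top(\hat t-t^*)=O\big(\min(\alpha e_a,Ke_d/\alpha)\big). \tag{14}
$$

The rates in Table I satisfy $\rho_{\rm tilt}\rho_{\rm heave}\le\rho_{\rm plane}$ and $\rho_{\rm tilt}\rho_{\rm plane}\le\rho_{\rm heave}$. Returning to the true frame by (13) thus proves the bounds on $E_{\rm plane}$ and $E_{\rm heave}$.

*Yaw.* Write $\bar R=R^*TZ(\psi)$, where $T$ is the smallest rotation taking the third basis vector to $R^{*\top}\hat r_3$. Then $T=I+O(\tau)$, and its upper left $2\times2$ block is $I_2+O(\tau^2)$.

Lemma 1(b), (12) and (13) give $P\nabla L_1/\kappa=Pr_1^*+O(e_\theta)$. The in-plane part of $Pr_1^*$ is $r_1^*+O(\tau^2)$. Hence $\psi=O(e_\theta)$. The predicted azimuths satisfy

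$$
\bar\theta_i=\theta_i^*-\psi+O(\chi),\qquad \chi=E_{\rm plane}+\tau(\alpha+E_{\rm heave})+\tau^2 .
$$

Taylor expansion gives, uniformly in $i$,

$$
\begin{aligned}
\tan\theta_i-\tan\bar\theta_i&=\epsilon_{\theta_i}+\psi\sec^2\bar\theta_i+O(\chi+\psi^2),\\
\sec^2\bar\theta_i&=\sec^2\theta_i^*-\psi\,(\sec^2)'(\theta_i^*)+O(\chi+\psi^2).
\end{aligned}
$$

Substituting in (10) and using (E3), we obtain

$$
\psi+\hat\psi=-\frac{\mathbb E_n[\epsilon_{\theta_i}\sec^2\theta_i^*]}{\mathbb E_n\sec^4\theta_i^*}+O(\chi+e_\theta^2). \tag{15}
$$

For fixed $K$, the bounds already proved show that $\chi$ is at most a constant times $e_\theta$. The same is then true of $E_{\rm yaw}=|\psi+\hat\psi|+O(\tau^2)$. Condition (2) holds for all large $n$, which completes the proof. ∎

## Appendix D: Proof of Theorem 2

We use Le Cam's two-point method [16]. The main task is to find admissible landmark laws for two poses that are almost identical in the world frame.

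*Step 1: changing the pose.* Fix a reference pose. For a nearby pose with local coordinates $\xi$, put

$$
\Delta=|\xi_3|+|\xi_4|+|\xi_5|+(|\xi_1|+|\xi_2|+|\xi_6|)/\alpha .
$$

The stretched coordinates of the two poses are related by an affine map that differs from the identity by $O(\Delta)$.

The map $(q,\zeta)\mapsto s$ has inverse $\zeta=w/\sqrt{x^2+y^2}$, $q=\sqrt{1+\alpha^2\zeta^2}\,(x,y)$. Near the field of view, both maps have bounded first and second derivatives, uniformly in $\alpha$. The $(q,\zeta)$ coordinates of the two poses are therefore related by a map within $O(\Delta)$ of the identity in the $C^1$ norm.

*Step 2: the landmark laws.* Choose concentric discs $W\subsetneq W'\subsetneq V$ in the interior of $\Omega$ with $\mathrm{area}(W)/\mathrm{area}(V)>m$. Let $B:\mathbb R^2\to[0,1]$ be Lipschitz, equal to one on $W'$ and zero outside $V$. On a neighborhood of the field of view, define

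$$
f_n(q,\zeta)=\big[(B(q)+e_a)\,((1-|\zeta|)_++e_a)\big]^{\gamma-1}.
$$

The function $\log f_n$ is $O(1/e_a)$-Lipschitz.

Consider the world measure with density $f_n$ in the reference coordinates. Let $P_\xi$ be its normalized restriction to the region whose coordinates *at pose $\xi$* lie in $V\times[-1,1]$. By Step 1, the density of $P_\xi$ in those coordinates is proportional to $f_n\exp(O(\Delta/e_a))$.

Let $\Delta\le c'e_a$. The density of $q$ on $W'$ is then at least $e^{-O(c')}/\mathrm{area}(V)$. The conditional density of $\zeta$ is at least

$$
e^{-O(c')}(1-|\zeta|)^{\gamma-1}\Big/\int_{-1}^1(1-|u|+e_a)^{\gamma-1}du .
$$

For small $c'$ and large $n$, this law belongs to $\mathcal N_\gamma$.

The supports of $P_\xi$ and $P_0$ differ only within distance $O(\Delta)$ of the boundary of $V\times[-1,1]$. There, $f_n=O(e_a^{\gamma-1})$. Since $ne_a^\gamma=1$, the total variation distance satisfies

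$$
n\,\mathrm{TV}(P_\xi,P_0)=O(\Delta/e_a). \tag{16}
$$

For a pure yaw we use $P_0$ at both poses instead. Yaw only rotates $q$, so the law remains in $\mathcal N_\gamma$ for all angles below a fixed constant.

*Step 3: the measurements.* Let $D_d$ and $D_\theta$ bound the changes in $d^*$ and $\tan\theta^*$ at a fixed world point of the support of $P_0$. We use the following four alternatives.

| Alternative | Size $r$ | $D_d$ | $D_\theta$ |
|---|---|---|---|
| pitch | $c'\rho_{\rm tilt}$ | $0$ | $O(\alpha r+r^2)$ |
| heave | $c'\rho_{\rm heave}$ | $O(\alpha r+r^2)$ | $0$ |
| surge | $c'\rho_{\rm plane}$ | $O(r)$ | $O(r)$ |
| yaw | $c'\rho_{\rm yaw}$ | $0$ | $O(r)$ |

Indeed, pitch fixes $y$ and replaces $x$ by $x\cos r\mp z\sin r$. Heave changes $d^{*2}$ by $r^2\mp2zr$. In both cases $z=O(\alpha)$ and $r\le\alpha$. Every row thus has $D_d=O(c'e_d)$ and $D_\theta=O(c'e_\theta)$, and the first three have $\Delta\le c'e_a$.

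Given common landmarks, the Kullback-Leibler divergence between the measurement laws is at most

$$
\frac n2\Big(\frac{D_d^2}{\sigma_d^2}+\frac{D_\theta^2}{\sigma_\theta^2}\Big)=O(c'^2).
$$

By (16) and Pinsker's inequality, the laws of the full data differ by $O(c')$ in total variation. Choose $c'$ so that this is at most $1/2$.

No output has error below $r/4$ in the relevant component under both poses. The two probabilities of an error of at least $r/4$ therefore sum to at least $1/2$. ∎

## Appendix E: Proofs of Theorem 3 and Proposition 1

We use the local asymptotic minimax theorem [17, Theorem 3.11.5]. Suppose that the log-likelihood ratio of the parameter $\vartheta/\sqrt n$ against $0$ is

$$
\vartheta^\top Z_n-\tfrac12\vartheta^\top\mathcal I\vartheta+o_p(1),\qquad Z_n\xrightarrow{d}N(0,\mathcal I),\quad\mathcal I\succ0 .
$$

Consider estimating the image of the parameter under a linear map $H$, with a loss as in Definition 2 applied to the error times $\sqrt n$. The theorem states that the supremum, over finite sets of $\vartheta$, of the lower limit of the maximal risk is at least $\mathbb E\,\ell(N(0,H\mathcal I^{-1}H^\top))$.

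The matrix $J$ is nonsingular. A null direction preserves all distances to first order, so it has no translation. It also preserves azimuths, so by the kernel computation in Appendix A it changes $(x,y)$ by a multiple of $(x,y)$. No nonzero infinitesimal rotation does this.

*Proof of Theorem 3(a).* For each $\delta$, the choice $K=\log n$ eventually satisfies (2). The bounds in (12) and (14) that do not involve $K$ show that the tilt and translation errors are $O_p(e_a)$. Hence $\chi=O_p(e_a)=o_p(n^{-1/2})$. Since $\hat R=R^*TZ(\psi+\hat\psi)$, equation (15) and the central limit theorem give the limit law.

We have $J_{33}=\sigma_\theta^{-2}\,\mathbb E\sec^4\theta^*$. The yaw-sway entry is $J_{35}=\sigma_\theta^{-2}\,\mathbb E[\sec^2\theta^*/x]>0$. The Schur complement formula then gives $(J^{-1})_{33}>1/J_{33}$.

For the local bound, fix the world law of the landmarks and vary only the yaw. The resulting laws of $(q,\zeta)$ lie in $\mathcal N_\gamma$ by assumption. They converge to $\nu$ in total variation because $\nu$ has a density. This submodel is a smooth Gaussian regression with information $J_{33}$, so the quoted theorem yields $\Sigma_0$. ∎

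*Proof of Theorem 3(b).* Let $\nu_0$ have density proportional to $[B(q)(1-|\zeta|)]^{\gamma-1}$, with $B$ as in Appendix D. This law belongs to $\mathcal N_\gamma$. Take the laws $P_\xi$ of that appendix with $\xi=\vartheta/\sqrt n$ and $\vartheta$ fixed.

Since $\gamma>2$, we have $\Delta/e_a=O(n^{1/\gamma-1/2})\to0$. The corresponding laws of $(q,\zeta)$ are thus eventually in $\mathcal N_\gamma$, and they converge to $\nu_0$ in total variation. By (16), replacing $P_\xi$ with $P_0$ changes every bounded risk by $o(1)$.

After this replacement, only the Gaussian means in (1) depend on $\vartheta$. They are smooth in the pose, with bounded derivatives on the support. Taylor expansion gives the required form of the log-likelihood ratio, with

$$
Z_n=n^{-1/2}\sum_i\big(\sigma_d^{-2}\epsilon_{d_i}\nabla d_i^*+\sigma_\theta^{-2}\epsilon_{\theta_i}\nabla\tan\theta_i^*\big).
$$

Given the landmarks, $Z_n$ is Gaussian, and its covariance converges in probability to the matrix $J$ of $\nu_0$. The quoted theorem completes the proof. ∎

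*Proof of Proposition 1.* The aperture constraint is $z^2-\alpha^2(x^2+y^2)\le0$. Under backward motion of the sonar, its left side has derivative $-2\alpha^2x$. This is negative and bounded away from zero on the compact field of view.

By continuity, there is an open cone $U\subset\mathbb R^6$ around the backward direction such that every sufficiently small $\xi\in U$ keeps the whole field of view inside the aperture. The cone contains a bounded open set $U'\neq\emptyset$ on which all six coordinates exceed one in absolute value. The limiting Gaussian law gives $U'$ positive mass, so $\liminf_n\mathbb P(\sqrt n\,\tilde\xi\in U')>0$. ∎
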